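# EXACT HIGH-DIMENSIONAL BEHAVIOR OF BLOCK MAJORIZATION MINIMIZATION FOR LEARNING MULTIVARIATE GENERALIZED GAUSSIAN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The location, scatter and shape of a multivariate generalized Gaussian distribution can be learned jointly by block majorization minimization (BMM). The likelihood is unbounded, however, so monotone descent does not tell us what the algorithm returns. In this paper, its limit and its speed are determined for $N$ samples in dimension $p$, with true shape $\beta_*$ and $p/N\to\gamma\in(0,1)$. The results hold with probability tending to one, away from the phase boundaries, and for every start whose weights are within a factor $p/4$ of each other and at least polynomially large in $1/p$. The two-block BMM iterates converge. Their limit is either the Gaussian fit or a point whose shape tends to a root of $1/\beta+\lambda+\lambda^2\beta=1/\beta_*$, where $\lambda=\gamma/(1-\gamma)$. The shape follows an explicit differential equation on a time scale of $p\log^2p$ iterations. We also classify the solutions of the likelihood equations that have bounded shape and whose location has not collapsed toward a sample. They exist only above the sharp threshold $N/p=1+3\beta_*$. In the phase with a unique interior limit, a modified shape step, started from the Gaussian fit, removes the factor $p\log^2p$, and an explicit formula removes the bias.

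## I. INTRODUCTION

The multivariate generalized Gaussian distribution (MGGD) [2] is a standard model for signals whose tails are heavier or lighter than Gaussian. Its density on $\mathbb R^p$ is

$$f(x;\mu,\Sigma,\beta)=\frac{\beta\,\Gamma(p/2)}{2^{p/(2\beta)}\pi^{p/2}\Gamma(p/(2\beta))\det(\Sigma)^{1/2}}\exp\Big[-\tfrac12\big((x-\mu)^T\Sigma^{-1}(x-\mu)\big)^\beta\Big],$$

with location $\mu$, scatter matrix $\Sigma$ and shape $\beta$. The Gaussian law has $\beta=1$ and the Laplacian law has $\beta=1/2$.

When $\mu$ and $\beta$ are known, maximum likelihood estimation (MLE) of $\Sigma$ is well understood through fixed-point iterations and geodesic convexity [3]–[5]. In [6], convergence of the fixed-point approach with an unknown mean is described as open, and a convex reformulation is used instead. Wang, Zhang, Zhao and Sun [1] proposed block majorization minimization (BMM) algorithms for all three parameters, with $\beta\in(0,1]$. They showed that the objective is strictly convex in $\beta$, and that limit points are stationary provided the MLE exists.

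With an unknown location the MLE never exists, as we recall in Section II. It remains to find out whether the iterates converge, how their limit is related to the true shape $\beta_*$, and how long they take.

In this paper, we answer these questions for the two-block algorithm of [1] when $p/N\to\gamma\in(0,1)$. Put $\lambda=\gamma/(1-\gamma)$. The following statements hold with probability tending to one, away from the phase boundaries.

- **Solutions of the likelihood equations (Theorem 6).** Consider those with bounded shape whose location has not collapsed toward a sample. They correspond one-to-one to the roots of $1/\beta+\lambda+\lambda^2\beta=1/\beta_*$ in the same range. There are two roots if $N/p>1+3\beta_*$ and none if $N/p<1+3\beta_*$.
- **Limit and speed of BMM (Theorem 9).** From every start that satisfies the weight condition (14), the whole sequence converges. There are three phases: a unique biased limit, two competing limits, and a phase in which the output is exactly Gaussian whatever the true tails. The shape follows an explicit differential equation in the time $t/(p\log^2p)$.
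- **A faster algorithm (Theorem 10).** In the first phase and from the Gaussian start, a modified shape step reaches any fixed accuracy in a number of iterations independent of $p$.

The closest high-dimensional results concern M-estimators of scatter with a prescribed weight function, whose weights are known to concentrate [7]–[9]. Here the weight function is learned, and it is determined by the $p^{-1/2}$ fluctuations that remain after concentration. An existence threshold together with an asymptotic bias was found for logistic regression in [10], [11], where the problem is convex. Moment estimators of elliptical kurtosis in high dimension are studied in [12], [13]. To our knowledge, these works do not give the limit or the dynamics of a joint likelihood algorithm.

Our proofs borrow three ideas: the lifting of location to an extra coordinate [14], contraction of logarithmic weights as for Lewis weights [15], and control of such weights in the maximum norm [8], [9].

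## II. PROBLEM FORMULATION

Let $x_1,\dots,x_N$ be independent MGGD samples with arbitrary location and scatter and a fixed shape $\beta_*>0$. Throughout, $p\to\infty$ and $\gamma_N=p/N\to\gamma\in(0,1)$. We set

$$\lambda=\frac{\gamma}{1-\gamma},\qquad \sigma^2=\frac1{\beta_*}+\lambda,\qquad \delta=p^{-2/5}.$$

Functions act on vectors coordinatewise. For $a\in\mathbb R^N$, write $\langle a\rangle$ for its average, $a^\circ=a-\langle a\rangle\mathbf 1$, $\|a\|=\langle a^2\rangle^{1/2}$, $|a|_\infty=\max|a_i|$ and $\operatorname{osc}a=\max a_i-\min a_i$. Let $\mathcal V$ be the space of vectors with average zero. Constants $C$ do not depend on $p$, and $p$ is always large. "With high probability" (w.h.p.) means with probability tending to one.

Put $y_i=(x_i-\mu)^T\Sigma^{-1}(x_i-\mu)$ and $z=p/(2\beta)$. Up to a constant, the average negative log-likelihood is

$$F(\mu,\Sigma,\beta)=-\log\beta+z\log2+\log\Gamma(z)+\tfrac12\log\det\Sigma+\tfrac12\langle y^\beta\rangle .$$

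The problem studied in [1] is

$$\text{minimize }F(\mu,\Sigma,\beta)\quad\text{subject to }\Sigma\succ0,\ 0<\beta\le1. \tag{1}$$

It has no solution. Indeed, minimizing $F(\mu,c\Sigma,\beta)$ over $c>0$ leaves

$$\log\Gamma(z+1)-z\log z+z+z\log\langle y^\beta\rangle$$

plus terms free of $\beta$. If $\mu=x_1$, this equals $z\log(1-1/N)+o(z)$ as $\beta\to0$, and so tends to $-\infty$.

We call a point **collapsed** if $\max y_i>\sqrt p\,\min y_i$. The **Gaussian fit** consists of the sample mean, the sample covariance with divisor $N$, and $\beta=1$.

> **Algorithm 1** Two-Block BMM [1]
>
> Given $\{\mu_0,\Sigma_0,\beta_0\}$, for $t=0,1,\dots$
>
> 1) Compute $\omega=y^{\beta_t-1}$ at $(\mu_t,\Sigma_t)$, and set
> $$\mu_{t+1}=\frac{\sum_i\omega_ix_i}{\sum_i\omega_i},\qquad \Sigma_{t+1}=\frac{\beta_t}{N}\sum_i\omega_i(x_i-\mu_{t+1})(x_i-\mu_{t+1})^T.$$
> 2) Set $\beta_{t+1}=\arg\min_{b\in(0,1]}F(\mu_{t+1},\Sigma_{t+1},b)$.

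Step 1 gives the unique minimizer of the majorizing function in [1, Lemma 2]. (Equation (4) of [1] prints $\mu_t$ in the scatter update; the minimizer has $\mu_{t+1}$.) By [1, Theorem 3], $F$ is strictly convex in $\beta\in(0,\infty)$. Hence each iteration strictly decreases $F$ unless it starts at a fixed point. The fixed points are the stationary points of (1), where $\partial_\beta F\le0$ is allowed at $\beta=1$.

The results are expressed through

$$q(b)=\frac{\sigma^2b}{(1+\lambda b)^2},\qquad q(b)=1\iff \frac1b+\lambda+\lambda^2b=\frac1{\beta_*}. \tag{2}$$

If $3\lambda\beta_*>1$, this equation has no positive root. If $3\lambda\beta_*<1$, that is, if $\lim N/p>1+3\beta_*$, it has two simple roots $\beta_*<\beta_-<\beta_+$, and $q>1$ exactly between them. Apart from boundary curves, there are three cases.

- **Phase I:** $1/\beta_*>1+\lambda+\lambda^2$. Then $\beta_-<1<\beta_+$.
- **Phase II:** $\lambda>1$ and $3\lambda<1/\beta_*<1+\lambda+\lambda^2$. Then $\beta_-<\beta_+<1$.
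- **Phase III:** $1/\beta_*<1+\lambda+\lambda^2$ with $\lambda\le1$, or $1/\beta_*<3\lambda$ with $\lambda>1$. Then $q<1$ on $(0,1]$.

## III. THE REWEIGHTING MAP

For $v\in\mathbb R^N$, let $\pi_i=e^{v_i}/\sum_je^{v_j}$. Let $\mu(v)$ and $\mathbf C(v)$ be the mean and covariance of the samples under $\pi$. Define

$$d_i(v)=(x_i-\mu(v))^T\mathbf C(v)^{-1}(x_i-\mu(v)),\qquad T(v)=(\log d(v))^\circ,\qquad u^0=T(0).$$

Note that $\sum_i\pi_id_i=p$. With $u=(\log y)^\circ$, Step 1 of Algorithm 1 gives

$$y^+=\frac{d((\beta-1)u)}{\beta\langle\omega\rangle},\qquad u^+=T((\beta-1)u). \tag{3}$$

For an orthogonal projection $P$ of $\mathbb R^N$, let $P(v)$ be the projection onto $e^{\operatorname{diag}(v)/2}\operatorname{range}P$. Differentiation gives

$$\frac{\partial\log P_{ii}(v)}{\partial v_j}=1_{i=j}-S_{ij},\qquad S_{ij}=\frac{P_{ij}(v)^2}{P_{ii}(v)}, \tag{4}$$

and $S$ is a stochastic matrix.

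Let $\tilde x_i=(1,x_i^T)^T$, and let $H$ project onto the column space of the matrix with rows $\tilde x_i^T$. Then

$$1+d_i(v)=\tilde x_i^T\Big(\sum_j\pi_j\tilde x_j\tilde x_j^T\Big)^{-1}\tilde x_i,\qquad H_{ii}(v)=\pi_i(1+d_i(v)). \tag{5}$$

**Balanced Projections.** We call $P$ *balanced* if, for all $i,j$ and all $a,a'\in[-1,1]^N$,

$$|P_{ij}-\gamma_N1_{i=j}|\le C\delta,\qquad \Big|\sum_{i,j}\Big(P_{ij}^2-\gamma_N^21_{i=j}-\frac{\gamma_N(1-\gamma_N)}N\Big)a_ia_j'\Big|\le CN\delta. \tag{6}$$

We call a linear map $R$ on $\mathcal V$ *small* if

$$|Ra|_\infty\le5|a|_\infty,\qquad \|Ra\|\le C\delta^{1/2}|a|_\infty,\qquad |Ra|_\infty\le C\delta N^{1/2}\|a\|.$$

Averages of small maps are small. The last two bounds give $|R^2a|_\infty\le Cp^{-1/10}|a|_\infty$. Since $(cI+c'R)(cI-c'R)=c^2I-c'^2R^2$, we obtain

$$|(cI+c'R)^{-1}a|_\infty\le\frac{2(c+5|c'|)}{c^2}|a|_\infty \tag{7}$$

whenever $c$ is bounded below by a positive constant and $c'$ is bounded. The bound (7) does not involve $C$, which affects only how large $p$ must be.

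**Lemma 1.** *Let $P$ be balanced and fix $M$. If $|v|_\infty\le M\delta$, then $P(v)$ is balanced, and the map $L(v)=(\log\operatorname{diag}P(v))^\circ$ has derivative $(1-\gamma_N)I+R$ on $\mathcal V$, with $R$ small.*

*Proof:* We have $\|P(v)-P\|_{\rm op}\le C|v|_\infty$. Also $\sum P_{ij}^2a_ia'_j=\operatorname{tr}(P\operatorname{diag}(a)P\operatorname{diag}(a'))$. So both parts of (6) persist.

Put $R_0=S-\gamma_NI-(1-\gamma_N)\mathbf 1\mathbf 1^T/N$. Its absolute row sums are at most $2$. Dividing the second part of (6) by $P_{ii}(v)=\gamma_N+O(\delta)$ gives $\langle|R_0a|\rangle\le C\delta|a|_\infty$. Hence $\|R_0a\|^2\le C\delta|a|_\infty^2$.

The first part of (6) gives $\sum_{j\ne i}P_{ij}(v)^4\le C\delta^2$, so each row of $R_0$ has Euclidean norm $O(\delta)$. By (4), we may take $Ra=-(R_0a)^\circ$. ■

**Lemma 2.** *W.h.p. $H$ is balanced. Moreover, $\frac p2\|u^0\|^2\to\kappa:=(1-\gamma)^2\sigma^2$ in probability.*

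*Proof:* By affine invariance, take $x_i=r_i\theta_i$, where $\theta_i$ is uniform on the sphere and $r_i^{2\beta_*}/2$ is an independent Gamma$(p/(2\beta_*))$ variable. Let $r_i'$ be independent $\chi_p$ variables. Denote by $P^x$, $P^\theta$ and $P^G$ the projections onto the column spaces of the matrices with rows $x_i^T$, $\theta_i^T$ and $r_i'\theta_i^T$.

The last matrix is standard Gaussian, so $P^G$ is a uniformly random projection of rank $p$. We use concentration on the orthogonal group [16, Theorem 5.17]: a function of $P^G$ that is $\ell$-Lipschitz in the Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cNs^2/\ell^2}$.

The entries of $P^G$ are $1$-Lipschitz and have means $\gamma_N1_{i=j}$. This gives the first part of (6). Next,

$$\operatorname{Var}P^G_{ii}=\frac{2\gamma_N(1-\gamma_N)}{N+2},\qquad \mathbb E(P^G_{ij})^2=\frac{\gamma_N-\mathbb E(P_{ii}^G)^2}{N-1}\quad(i\neq j).$$

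So the bilinear form in (6) has mean $O(1)$. It is $2\sqrt N$-Lipschitz, and therefore exceeds $N\delta$ in absolute value with probability at most $2e^{-cN^{6/5}}$. A union bound over the $4^N$ pairs of sign vectors shows that $P^G$ is balanced w.h.p.

The function $(\sum_i(P_{ii}^G-\gamma_N)^2)^{1/2}$ is also $1$-Lipschitz, so its square tends to $2\gamma(1-\gamma)$ in probability. Writing $l^G,l^\theta,l^x$ for the centered logarithms of the three diagonals, we get $\frac p2\|l^G\|^2\to1-\gamma$.

Let $v=(\log r^2)^\circ$ and $v'=(\log r'^2)^\circ$. Gamma tail bounds give $|v|_\infty,|v'|_\infty\le\delta$ w.h.p. The variance and fourth moment of a log-Gamma variable give $\frac p2\|v\|^2\to1/\beta_*$ and $\frac p2\|v'\|^2\to1$.

Now $P^\theta=P^G(-v')$ and $P^x=P^\theta(v)$. By Lemma 1, both are balanced w.h.p., and

$$l^G=l^\theta+(1-\gamma_N)v'+O(\delta^{3/2}),\qquad l^x=l^\theta+(1-\gamma_N)v+O(\delta^{3/2})$$

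in the norm $\|\cdot\|$. Here $\delta^{3/2}=o(p^{-1/2})$. In particular, $\|l^\theta\|=O(p^{-1/2})$ w.h.p. Given the directions $\theta_i$, the cross terms $\langle l^\theta v\rangle$ and $\langle l^\theta v'\rangle$ have mean zero and variance $O(\|l^\theta\|^2/(pN))$. They are thus $o(1/p)$ in probability, and

$$\tfrac p2\|l^x\|^2\to(1-\gamma)+(1-\gamma)^2(1/\beta_*-1)=\kappa .$$

Finally, $H=P^x+ww^T$, where $w$ is the unit vector along $(I-P^x)\mathbf 1$. The sample law is invariant under independent sign changes of the $x_i$. So, up to signs of coordinates, we may replace $\mathbf 1$ by an independent random sign vector $s$. By Hoeffding's inequality, $|(I-P^x)s|_\infty\le2\sqrt{\log N}$ w.h.p. Also $s^T(I-P^x)s$ has mean $N-p$ and variance at most $2N$.

Thus $\max w_i^2=O(\log N/N)$ w.h.p. Adding $ww^T$ changes the bilinear form in (6) by $O(1)$, so $H$ is balanced. By (5), $|u^0-l^x|_\infty=O(\log N/N)$. ■

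From now on, we work on an event of probability tending to one on which $H$ is balanced and $\frac p2\|u^0\|^2=\kappa+o(1)$. **The remaining arguments are deterministic and use only these two properties.** They imply $d_i(0)=p(1+O(\delta))$ and $|u^0|_\infty\le C\delta$.

**Lemma 3.** *The map $T$ has the following properties.*

*(a) If $d(v)>0$, then $\operatorname{osc}T(v)\le\operatorname{osc}v+C\delta+1/\min_i d_i(v)$.*

*(b) If $\operatorname{osc}v\le\log(p/4)$, then $\frac p2e^{-\operatorname{osc}v}\le d_i(v)\le2pe^{\operatorname{osc}v}$.*

*(c) Fix $\varepsilon>0$. If $\beta\in[\varepsilon,1]$ and $\operatorname{osc}u\le\log p$, then $\operatorname{osc}T((\beta-1)u)\le(1-\varepsilon/2)\operatorname{osc}u+C\delta$.*

*(d) If $\operatorname{osc}v,\operatorname{osc}v'\le1$, then $\operatorname{osc}(T(v)-T(v'))\le(1+C/p)\operatorname{osc}(v-v')$.*

*(e) If $|v|_\infty\le M\delta$ with $M$ fixed, then $T$ has derivative $-\gamma_NI+R$ on $\mathcal V$, with $R$ small.*

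*Proof:* By (5) and monotonicity of matrix inversion,

$$\frac{1+d_i(0)}{N\max\pi_j}\le1+d_i(v)\le\frac{1+d_i(0)}{N\min\pi_j}.$$

This gives (b). Together with $\log d=\log(1+d)-\log(1+1/d)$, it gives (a).

For (c), put $o=\operatorname{osc}u$. By (b), the last term in (a) is at most $2e^{(1-\varepsilon)o}/p$. This is at most $2e/p$ if $o\le1$. It is at most $2p^{-\varepsilon}\le\varepsilon o/2$ if $1\le o\le\log p$.

By (4) and (5),

$$\frac{\partial\log d_i}{\partial v_j}=-\Big(1+\frac1{d_i}\Big)(S_{ij}-\pi_j).$$

A stochastic matrix does not increase oscillation, and $d_i\ge p/(2e)$ in the cases (d) and (e). This proves (d). It also shows that the derivative of $T$ differs from that of $L(v)-v$ by $O(1/p)$ in the maximum norm. So (e) follows from the proof of Lemma 1. ■

## IV. THE SOLUTIONS OF THE LIKELIHOOD EQUATIONS

**The $\{\mu,\Sigma\}$-Equations.** For a given $\beta>0$, the equations $\nabla_{\mu,\Sigma}F=0$ say that Step 1 does not move the point. By (3), their solutions with $y>0$ correspond one-to-one to the solutions of

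$$u=T((\beta-1)u). \tag{8}$$

Explicitly, $\mu=\mu((\beta-1)u)$, and $\Sigma$ is the multiple of $\mathbf C((\beta-1)u)$ for which $\langle y^\beta\rangle=p/\beta$.

**Lemma 4.** *Fix $B\ge1$. Equation (8) has a smooth curve of solutions $u(\beta)$, $\beta\in[0,B]$, with $|u(\beta)|_\infty+|u'(\beta)|_\infty\le C\delta$. For each fixed $M$, it has no other solution with $|u|_\infty\le M\delta$. Moreover,*

$$V(\beta):=\tfrac p2\|u(\beta)\|^2\to\frac{\sigma^2}{(1+\lambda\beta)^2}$$

*uniformly on $[0,B]$, together with its first derivative.*

*Proof:* Put $c=1+(\beta-1)\gamma_N\ge1-\gamma_N$. Start from $u(1)=u^0$. As long as $|u|_\infty\le M\delta$, Lemma 3(e), (7) and the implicit function theorem continue the solution, with

$$(cI-(\beta-1)R)u'=(-\gamma_NI+R)u. \tag{9}$$

By (7), $|u'|_\infty\le C_1|u|_\infty$, where $C_1$ does not depend on $M$. Gronwall's inequality gives $|u|_\infty\le e^{C_1B}|u^0|_\infty$. Choosing $M$ large, we obtain the curve on all of $[0,B]$.

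The difference of two solutions in the ball is annihilated by $cI-(\beta-1)\bar R$, where $\bar R$ is an average of small maps. So it vanishes by (7).

Lemma 3(e) also gives

$$\|T(v)-u^0+\gamma_Nv\|=O(\delta^{3/2})\qquad(v\in\mathcal V,\ |v|_\infty=O(\delta)). \tag{10}$$

By (8)–(10), $u=u^0/c$ and $u'=-\gamma_Nu^0/c^2$, up to errors $o(p^{-1/2})$ in $\|\cdot\|$. Since $c\to(1-\gamma)(1+\lambda\beta)$, the last claim follows. ■

**Lemma 5.** *Every noncollapsed solution of $\nabla_{\mu,\Sigma}F=0$ with $\beta\in(0,B]$ has $u=u(\beta)$.*

*Proof:* If $\beta\ge1$, then $F$ is strictly convex in $(\Sigma^{-1/2},\Sigma^{-1/2}\mu)$, so there is only one solution.

Let $\beta<1$ and $v=(\beta-1)u$. Since $\max d_i\ge p$ and the point is not collapsed, $\min d_i\ge\sqrt p$. Lemma 3(a) gives $\beta\operatorname{osc}u\le C\delta$. For $\beta\ge1/2$, Lemma 4 finishes the proof.

For $\beta<1/2$, take $P=H$ in Lemma 1. By (5),

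$$L(v)=(\beta u+\log(1+1/d))^\circ,$$

so $|L(v)-L(0)|_\infty\le C\delta$. By Lemma 1 and (7), we can solve $L(v_s)=(1-s)L(0)+sL(v)$ in $\mathcal V$ for $0\le s\le1$, starting from $v_0=0$, with $|v_s|_\infty\le C\delta$.

Both $H(v_1)$ and $H(v)$ have trace $p+1$, so their diagonals agree. The diagonal of $H(\cdot)$ is the gradient of the convex function $v\mapsto\log\det\sum_ie^{v_i}\tilde x_i\tilde x_i^T$. This gradient is therefore constant on the segment from $v_1$ to $v$. The derivative of $L$ at $v_1$ is invertible on $\mathcal V$, which forces $v=v_1$. Thus $|u|_\infty\le C\delta$, and Lemma 4 applies. ■

**The $\beta$-Equation.** Fix $y>0$ with $u=(\log y)^\circ$, and let $\psi=\Gamma'/\Gamma$. For $b>0$ and $z=p/(2b)$, define

$$r=\frac{b\,y^b}{p},\quad \rho=\log\langle r\rangle,\quad D=\Big\langle\frac r{\langle r\rangle}\log\frac r{\langle r\rangle}\Big\rangle,\quad\Lambda=\log\frac pb,\quad h=\psi(z+1)-\log z .$$

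Direct differentiation gives

$$\begin{aligned}\frac bz\,\partial_bF=G(b)&:=\langle r\log r\rangle+(\langle r\rangle-1)\Lambda-h=e^\rho(\rho+D+\Lambda)-\Lambda-h,\\ b\rho'(b)&=1+\rho+D+\Lambda .\end{aligned}\tag{11}$$

The standard expansion of $\psi$ gives $0<h<b/p$ and $h=b/p+O(b^2/p^2)$, and this expansion can be differentiated.

The quantity $D$ depends only on $a=bu$, and $0\le D\le\operatorname{osc}a$. Its derivative in a direction $a'\in\mathcal V$ is the covariance of $a$ and $a'$ under the weights proportional to $e^{a_i}$. When $|a|_\infty=O(\delta)$, this covariance is $\langle aa'\rangle+O(\delta\|a\|\|a'\|)$. Hence

$$D=\tfrac12b^2\|u\|^2(1+O(\delta))\qquad\text{if }|u|_\infty=O(\delta)\text{ and }b=O(1). \tag{12}$$

**Theorem 6** (Solutions of the Likelihood Equations)**.** *Fix $B\ge1$, and suppose that every root of (2) in $(0,B]$ is simple and less than $B$. W.h.p., the noncollapsed solutions of $\nabla F=0$ with $\beta\in(0,B]$ correspond one-to-one to these roots, and their shapes converge to the roots. The solution corresponding to $\beta_-$ is a local minimizer of $F$, and the one corresponding to $\beta_+$ is not.*

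*In particular, there is no such solution if $\lim N/p<1+3\beta_*$. There are exactly two if $\lim N/p>1+3\beta_*$ and $B>\beta_+$.*

*W.h.p., the noncollapsed stationary points of Problem (1) are:*

- *in Phase I, the solution near $\beta_-$ alone;*
- *in Phase II, the solutions near $\beta_-$ and $\beta_+$, and the Gaussian fit;*
- *in Phase III, the Gaussian fit alone.*

*Proof:* Let $\widehat F(\beta)$ be the value of $F$ along the curve of Lemma 4. On this curve $\rho=0$ and $\nabla_{\mu,\Sigma}F=0$. By (11), (12) and Lemma 4,

$$2\beta\widehat F'(\beta)=2z(D-h)=q(\beta)-1+o(1) \tag{13}$$

uniformly on $(0,B]$.

The formula for the derivative of $D$ gives $\frac{d}{d\beta}(pD)=\frac d{d\beta}(\beta^2V)+O(\delta)$. So (13) also holds after one differentiation, uniformly on compact subsets of $(0,B]$. Thus $\widehat F'$ has exactly one zero near each root of (2), and no other zero. Lemma 5 gives the correspondence. The function $\widehat F$ has a strict local minimum at the zero near $\beta_-$, and a strict local maximum at the zero near $\beta_+$.

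To pass from $\widehat F$ to $F$, fix $\varepsilon<\beta_-$. We claim that $F(\mu,\Sigma,\beta)\ge\widehat F(\beta)$ whenever $\operatorname{osc}u\le1$ and $\beta\in[\varepsilon,B]$. For $\beta\ge1$, this follows from convexity. For $\beta<1$, iterate Step 1 with $\beta$ frozen. This decreases $F$, and $u\to u(\beta)$ by Lemma 3(c),(d). By (3), $\langle\log y^+\rangle$ equals $(1-\beta)\langle\log y\rangle$ plus a convergent term, so the scale converges as well. The limit is the point on the curve, and the claim follows.

Finally, the Gaussian fit is the point of the curve at $\beta=1$. It is stationary for (1) exactly when $\widehat F'(1)\le0$. By (13), this holds in Phases II and III and fails in Phase I. ■

## V. THE LIMIT AND THE SPEED OF THE TWO-BLOCK BMM ALGORITHM

Fix $K\ge0$. A start is **admissible** if its weights $\omega=y^{\beta_0-1}$ are finite and satisfy

$$\max_i\omega_i\le\frac p4\min_i\omega_i,\qquad \beta_0\min_i\omega_i\ge p^{-K}. \tag{14}$$

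The start may depend on the data. Every start with $\beta_0=1$ is admissible, whatever $\mu_0$ and $\Sigma_0$ are.

**The $\{\mu,\Sigma\}$-Step.** The next identity describes how Step 1 changes the overall scale. A superscript $+$ marks quantities computed from $y^+$.

**Lemma 7.** *Step 1 with shape $\beta\in(0,1]$ satisfies*

$$\rho^+(\beta)=(1-\beta)\rho(\beta)-E,\qquad 0\le E\le\operatorname{osc}(u^+-u)^2 .$$

*Proof:* Taking a trace in the scatter update gives $\langle y^{\beta-1}y^+\rangle=p/\beta$. Put $X=\beta\log y$ and $X'=(\beta-1)\log y+\log y^+$. Then $\beta\log y^+=(1-\beta)X+\beta X'$.

The function $X\mapsto\log\langle e^X\rangle$ is convex. Its second derivative along the segment from $X$ to $X'$ is a variance of $X'-X$, hence at most $\operatorname{osc}(u^+-u)^2$. The number $E$ is the gap in Jensen's inequality on this segment. ■

**The $\beta$-Step.** At an interior minimizer in $\beta$, the scale is almost matched to the shape.

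**Lemma 8.** *Suppose that $b\le1$, $\operatorname{osc}u\le\log p$ and $G(b)=0$. Then $|\rho|<1$ and $\rho=(h-D)/\ell$ for some $\ell\ge(\log p)/e$. If also $b\ge\varepsilon$ and $\operatorname{osc}u=O(\delta)$, then $\ell=(1+o(1))\log p$.*

*Proof:* Regard the last expression for $G$ in (11) as a function of $\rho$. It is negative for $\rho\le-D-\Lambda$ and increasing afterwards. Since $D\le\Lambda$, it is negative at $-1$ and positive at $1$. Its value at $0$ is $D-h$. The mean value theorem gives the formula with $\ell=e^\xi(1+\xi+D+\Lambda)$, for some $\xi$ between $0$ and $\rho$. Both claims about $\ell$ follow. ■

Put

$$t_p=\lceil\log^2p\rceil,\qquad n_p=p\log^2p,\qquad \Phi(b)=b^3\Big(1-\frac{\sigma^2b}{(1+\lambda b)^2}\Big).$$

**Theorem 9** (Limit and Speed of BMM)**.** *Suppose that $(\lambda,\beta_*)$ lies in one of the three phases. There is an $\varepsilon>0$ such that, w.h.p., the following statements hold for Algorithm 1, simultaneously and uniformly over all admissible starts.*

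*(a) We have $\beta_t\ge\varepsilon$ for all $t\ge1$. Uniformly in $t\ge t_p$,*

$$\beta_{t+1}=\min\Big\{1,\ \beta_t+\frac{\Phi(\beta_t)+o(1)}{n_p}\Big\}. \tag{15}$$

*Consequently, $\beta_{t_p+\lfloor\tau n_p\rfloor}-b(\tau)\to0$ uniformly for bounded $\tau$. Here $\dot b=\Phi(b)$ and $b(0)=\beta_{t_p}$, and $b$ is held at $1$ if it would otherwise exceed $1$.*

*(b) The whole sequence $\{\mu_t,\Sigma_t,\beta_t\}$ converges to a noncollapsed stationary point of (1). In Phase I, the limit is the solution near $\beta_-$. In Phase III, it is the Gaussian fit. In Phase II, for any fixed $\eta>0$, it is the solution near $\beta_-$ if $\beta_{t_p}\le\beta_+-\eta$, and the Gaussian fit if $\beta_{t_p}\ge\beta_++\eta$.*

*(c) Let $\beta_0=1$. In Phases II and III, the limit is the Gaussian fit. In Phase I, for each fixed $b\in(\beta_-,1)$, the first $t$ with $\beta_t\le b$ is*

$$(1+o(1))\,p\log^2p\int_b^1\frac{ds}{|\Phi(s)|}.$$

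*Proof:* Take $\varepsilon=\min\{1/(K+3),1/(3\sigma^2)\}$. Write $y_t$ and $u_t$ for the vectors at iteration $t$, and put $o_t=\operatorname{osc}u_t$. Let $\rho_t(b)$, $D_t(b)$ and $G_t(b)$ be computed from $y_t$.

*Step 1: the first iteration.* By (3), (14) and Lemma 3(a),(b),

$$o_1\le\log(p/4)+C\delta+\tfrac12\le\log p,\qquad \max y_1\le p^{K+2}.$$

At $b=1/(K+2)$ we have $r\le1$, so $G_1(b)<0$ by (11). By convexity in the shape, $\beta_1\ge1/(K+2)$.

*Step 2: the transient.* As long as the shapes stay above $\varepsilon$, Lemma 3(c) gives

$$o_{t+1}\le(1-\varepsilon/2)^t\log p+C\delta,\qquad o_{t+1}\le\log p. \tag{16}$$

For $t\ge1$, either $\beta_t=1$ or $G_t(\beta_t)=0$. In both cases, Lemmas 7 and 8 give

$$\rho_{t+1}(\beta_t)=(1-\beta_t)\frac{h-D_t(\beta_t)}{\ell_t}-E_t\le\frac{e}{p\log p}, \tag{17}$$

where $h$ is evaluated at $\beta_t$, and we put $\ell_t=\log p$ if $\beta_t=1$.

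Suppose that $\beta_{t+1}<\beta_t$. Then $G_{t+1}(\beta_{t+1})=0$, so by Lemma 8,

$$\rho_{t+1}(\beta_{t+1})\ge\max\{-1,\,-e\,o_{t+1}/\log p\}.$$

By (11), $b\rho_{t+1}'(b)\ge\log p$ whenever $\rho_{t+1}(b)\ge-1$ and $b\le1$. This therefore holds on all of $[\beta_{t+1},\beta_t]$, and

$$\log\frac{\beta_t}{\beta_{t+1}}\le\frac{C(o_{t+1}+1/p)}{\log^2p}. \tag{18}$$

Summing with (16) shows, by induction, that $\beta_t\ge\beta_1(1-C/\log p)\ge\varepsilon$ for $1\le t\le t_p$. If $\beta_0=1$, then $\rho_1(1)=0$ and (18) also holds for $t=0$. In that case $\beta_t=1-o(1)$ for all $t\le t_p$.

*Step 3: the size of a shape step.* Let $t\ge t_p/2$, and suppose that $\beta_1,\dots,\beta_t\ge\varepsilon$. By (16), $o_t$ and $o_{t+1}$ are $O(\delta)$. Hence $D_t$, $D_{t+1}$, $E_t$ and $\rho_{t+1}(\beta_t)$ are all $O(\delta^2)$.

On the interval $|b-\beta_t|\le\log^{-2}p$, (11) gives $\rho_{t+1}(b)=o(1)$ and

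$$bG_{t+1}'(b)=e^\rho(1+\rho+D+\Lambda)^2+O(1)=(1+o(1))\log^2p. \tag{19}$$

Expand $G_{t+1}(\beta_t)$ around $\rho=0$ and insert (17). With $D_t$, $D_{t+1}$ and $h$ evaluated at $\beta_t$, we obtain

$$G_{t+1}(\beta_t)=(1+o(1))(1-\beta_t)(h-D_t)+(D_{t+1}-h)+O(E_t\log p). \tag{20}$$

This is $O(\delta^2\log p)$. By (19), the zero of $G_{t+1}$ lies in the interval above. Convexity then gives

$$\beta_{t+1}=\min\Big\{1,\ \beta_t-(1+o(1))\frac{\beta_tG_{t+1}(\beta_t)}{\log^2p}\Big\}. \tag{21}$$

In particular, $|\beta_{t+1}-\beta_t|\le C\delta^2$.

*Step 4: the slow motion.* Put $e_t=\operatorname{osc}(u_t-u(\beta_t))$. By Lemma 3(d),

$$\operatorname{osc}(u_{t+1}-u(\beta_t))\le(1-\varepsilon/2)e_t .$$

Lemma 4 and the bound on the shape step now give $e_{t+1}\le(1-\varepsilon/2)e_t+C\delta^3$.

So for $t\ge t_p$, both $u_t$ and $u_{t+1}$ are within $O(\delta^3)$ of $u(\beta_t)$. It follows that $E_t=O(\delta^6)$. By (12) and Lemma 4, both $D_t(\beta_t)$ and $D_{t+1}(\beta_t)$ equal $(\beta_tq(\beta_t)+o(1))/p$. Equation (20) becomes

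$$G_{t+1}(\beta_t)=\frac{\beta_t^2(q(\beta_t)-1)+o(1)}{p}.$$

Substitution in (21) gives (15).

On $[\varepsilon,2\varepsilon]$ we have $q\le2/3$, so (15) increases the shape there. Every step is $o(1)$, so the shape never falls below $\varepsilon$. This closes the induction for all $t$.

The map $b\mapsto\min\{1,b+\Phi(b)/n_p\}$ is $(1+C/n_p)$-Lipschitz. It agrees with the flow of the stopped differential equation over time $1/n_p$ up to $O(n_p^{-2})$. The discrete Gronwall inequality completes (a).

*Step 5: convergence.* For $t>t_p$ we have $o_t=O(\delta)$, $\beta_t\in[\varepsilon,1]$ and $\rho_t(\beta_t)=o(1)$. So, for the given sample, $\log y_t$ is bounded. By the update formulas, the iterates stay in a compact set of noncollapsed points, on which the iteration is continuous.

Strict descent implies that every limit point is a fixed point. Hence the distance between successive iterates tends to zero, and the set of limit points is connected. It is finite by Theorem 6, so the sequence converges.

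Theorem 6 identifies the limit in Phases I and III. In Phase II, $\Phi<0$ just below $\beta_+$ and $\Phi>0$ just above it. By (15), a shape that is at least $\eta$ away from $\beta_+$ stays on the same side, at a distance bounded away from zero. Each side contains exactly one of the stationary points. This proves (b).

Part (c) follows from (a), (b) and the last sentence of Step 2. ■

By (15), the change in the shape is below any fixed tolerance from iteration $t_p$ onward, however far the limit may be. A small shape increment is therefore not evidence of convergence in high dimension.

## VI. A BMM ALGORITHM WITH A JOINT SCALE AND SHAPE STEP

The slow motion has a simple cause. With $\Sigma$ fixed, $F$ has curvature of order $p\log^2p$ in $\beta$, by (19). Along the curve of Lemma 4 its curvature is of order one. Most of this gap disappears if the scale of $\Sigma$ moves together with $\beta$. Eliminating the scale before updating the shape is an idea already used in [3], for known location.

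> **Algorithm 2** BMM with a Joint Scale and Shape Step
>
> Set $\beta_0=1$. For $t=0,1,\dots$
>
> 1) Perform Step 1 of Algorithm 1, obtaining $(\mu_{t+1},\widetilde\Sigma)$.
> 2) Minimize $F(\mu_{t+1},c\widetilde\Sigma,b)$ over $c>0$ and $b\in(0,1]$. Set $\Sigma_{t+1}=c\widetilde\Sigma$ and $\beta_{t+1}=b$.

The optimal $c$ is given by $c^b=b\langle y^b\rangle/p$, so Step 2 is still a one-dimensional search.

**Theorem 10** (Dimension-Free Speed and Bias Correction)**.** *In Phase I there are constants $C$ and $\vartheta<1$, depending only on $(\gamma,\beta_*)$, with the following property. W.h.p., Algorithm 2 converges to the same point as Algorithm 1, and*

$$|\beta_t-\beta_-|\le C\vartheta^t+o(1)\quad\text{uniformly in }t.$$

*If $\hat\beta$ is the limiting shape and $\lambda_N=p/(N-p)$, then $(1/\hat\beta+\lambda_N+\lambda_N^2\hat\beta)^{-1}\to\beta_*$ in probability.*

*Proof:* At the optimal scale $\rho=0$, so by (11) the derivative in $b$ has the sign of $D-h$. Suppose that $|u|_\infty=O(\delta)$ and $u\ne0$. Uniformly on $(0,1]$, the derivatives of $\log D$ and $\log h$ with respect to $\log b$ are $2+o(1)$ and $1+o(1)$. Thus $D/h$ is increasing, and Step 2 has a unique solution. By (12), it is

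$$b=(1+o(1))\min\{1,\ 2/(p\|u\|^2)\}. \tag{22}$$

We have $u_1=u^0$. Define $a_1=1$ and $a_{t+1}=1+\gamma_N(1-\beta_t)a_t$, so that $1\le a_t\le1/(1-\gamma_N)$.

As long as the shapes exceed $1/(2\sigma^2)$, Lemma 3(c) gives $|u_t|_\infty=O(\delta)$. Then (3) and (10) give $\|u_t-a_tu^0\|=O(\delta^{3/2})$ uniformly in $t$, because earlier errors are multiplied by at most $\gamma_N$ at each step. In Phase I, $\kappa=q(1)>1$. So (22) gives

$$\beta_t=\frac1{\kappa a_t^2}+o(1)\ge\frac1{\sigma^2}-o(1).$$

This closes the induction, and

$$a_{t+1}=g(a_t)+o(1),\qquad g(a)=1+\gamma a-\frac{\gamma}{\kappa a}.$$

The function $g$ is increasing and concave, with $g(1)>1$ and limiting slope $\gamma<1$. It therefore has a unique fixed point $a_*>1$. By concavity, $|g(a)-a_*|\le\vartheta|a-a_*|$ on $[1,\infty)$, where $\vartheta=(a_*-g(1))/(a_*-1)<1$.

The number $b=1/(\kappa a_*^2)<1$ satisfies $a_*=1/(1-\gamma+\gamma b)$. Hence $q(b)=1$ and $b=\beta_-$. This proves the error bound.

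The iterates stay in a compact set of noncollapsed points, and descent is strict away from fixed points. As in Step 5 above, they converge to the unique noncollapsed stationary point. The last claim follows from $\hat\beta\to\beta_-$ and (2). ■

## VII. NUMERICAL EXAMPLES

The table gives the limiting shape returned by Algorithm 1 from $\beta_0=1$. The entries are evaluations of (2), not simulations.

| $\beta_*$ | $N/p=10$ | $N/p=5$ | $N/p=3$ | $N/p=2$ |
|---|---|---|---|---|
| 0.25 | 0.257 | 0.268 | 0.292 | 0.382 |
| 0.50 | 0.531 | 0.584 | 0.764 | 1 |
| 0.80 | 0.887 | 1 | 1 | 1 |

Laplacian data are reported as exactly Gaussian when $1<N/p<(3+\sqrt5)/2\approx2.62$. For $\beta_*=0.8$, this happens up to $N/p\approx5.83$.

An example of Phase II is $\beta_*=0.2$ with $N/p=1.625$. The two limits have shapes $0.440$ and $1$, and the dividing value is $\beta_+\approx0.888$.

For Gaussian data with $1<N/p<4$, the likelihood equations have no noncollapsed solution in any fixed bounded range of shapes.

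These failures do not come from a lack of information in the data. By Lemma 2, the statistic $(1+\lambda_N)^2\frac p2\|u^0\|^2-\lambda_N$, a variant of Mardia's kurtosis [17], estimates $1/\beta_*$ consistently in all three phases.

## VIII. CONCLUSIONS

In this paper, the two-block BMM algorithm for the MGGD has been analyzed with all parameters unknown and with dimension proportional to the sample size. From admissible starts and away from the phase boundaries, it converges with high probability although the likelihood is unbounded. One quadratic equation determines its limit, its bias and the threshold $N/p=1+3\beta_*$ for noncollapsed solutions with bounded shape. Its shape moves on a time scale of $p\log^2p$ iterations. In Phase I, a joint scale and shape step from the Gaussian start removes this factor, and the bias can be corrected. Collapsed stationary points, shapes that grow with $p$, the phase boundaries and the three-block algorithm of [1] are not covered.
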